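\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\row}{\mathrm{row}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{A Sharp Threshold for Weighted Matrix Completion\\ with Weights Chosen After the Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exact recovery guarantees for weighted nuclear norm minimization assume that the row and column weights are independent of the observed entries. In practice the weights are computed from those entries. We ask how far weights may vary when they depend on the sample in an arbitrary way. Let $M$ be any $n\times n$ matrix of rank $r$ and coherence $\mu_0$, and observe each entry with probability $p$, where $\mu_0r\log^2n/n\ll p\ll1$. We prove that with high probability the largest $\kappa$ for which \emph{all} weights of condition number at most $\kappa$ recover $M$ is
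\[
(1+o(1))\Big(\frac{np}{\mu_0r}\Big)^{1/4}.
\]
For weights fixed in advance, the square root of the same quantity is tolerated, up to a logarithmic factor. Our recovery guarantee extends to non-uniform sampling, and for bounded $\kappa$ it has the optimal order of sample complexity. In particular, under product sampling the observed row and column counts may be used as weights, with no preliminary sample and with a single logarithm. The proof replaces the dual certificate by a compression argument on the null space of the sampling operator.
\end{abstract}

\section{Introduction}

Matrix completion is the task of recovering a low rank matrix $M$ from its entries on a random set $\Omega$. Nuclear norm minimization does this exactly when the sampling probabilities are large compared with the leverage scores of $M$ \cite{CR,CBSW}. When rows and columns are observed at unequal rates, it is better to minimize $\|RXC\|_*$ for diagonal weights $R,C$ that reflect those rates \cite{SS,FSSS}. The rates are usually unknown, so the weights must be learned.

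Jo \cite{Jo} proved exact recovery with learned weights in a two-stage model. A first sample, of order at least $n^2\log n$ positions, determines the weights, and an independent second sample reveals the entries. The experiments in \cite{Jo} use one sample for both purposes, and several different weightings perform about equally well. This suggests a question: \emph{does one sample work for all reasonable weights at once, and exactly which range of weights is reasonable?} An answer covers every method of learning weights, however it uses the data.

The closest earlier results are the following.
\begin{itemize}
\item Chen, Bhojanapalli, Sanghavi and Ward \cite{CBSW} prove exact recovery for one pair of weights fixed in advance. Their sampling condition, like that of \cite{Jo}, carries a factor $\log^2n$. Foygel, Salakhutdinov, Shamir and Srebro \cite{FSSS} allow smoothed empirical weights from the same sample, but they bound prediction error and do not obtain exact recovery.
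\item Without weights, Hariri \cite{Har1} and Yan et al.\ \cite{Yan} recently reached the optimal rate $\mu_0rn\log n$ under uniform sampling, improving on Ding and Chen \cite{DC}. Hariri \cite{Har2} extended this to a product law built from leverage scores, and left open the additive leverage rule of \cite{CBSW}. These results concern one objective, fixed before sampling.
\item Bhojanapalli and Jain \cite{BJ} recover many matrices from one sampling pattern. They need order $r^2$ entries per row and a stronger incoherence assumption.
\end{itemize}

Our contributions are these.
\begin{enumerate}
\item We prove exact recovery simultaneously for all weights of condition number at most $\kappa$, when the sampling probabilities exceed the leverage scores by a factor $(1+\varepsilon)\kappa^4+c_\varepsilon\kappa^2\log n$.
\item We show that the exponent $4$ and the leading constant $1$ are both exact under uniform sampling. This holds for every matrix, not only in the worst case.
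\item We remove the first sampling stage, and one logarithm, from the guarantee for empirical weights in \cite{Jo}.
\end{enumerate}

The method is sample compression, in the spirit of Littlestone and Warmuth \cite{LW}. We correct an approximation at finer and finer scales and charge all corrections to one potential. Burstein, Iosevich and Krause \cite{BIK} use this multiscale device, with an entropy potential, for bounded orthonormal systems. Our potential is a sum of log-determinants. Its strong convexity in each single entry is known from online learning, through Christiano \cite{Chr} and Moridomi, Hatano and Takimoto \cite{MHT}. What we add is the application to the null space of matrix completion with unknown weights, and a count of columns that gives the exact constant.

Section 2 states the results. Section 3 proves two lemmas on compression and sampling, and Section 4 derives the matrix completion guarantees from them.

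Throughout, $n\ge2$, and $\wedge,\vee$ denote minimum and maximum. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $A_{i\cdot},A_{\cdot j}$ for the rows and columns of $A$.

\section{Main Results}

Fix a real $n\times n$ matrix $M$ of rank $r\ge1$ with compact singular value decomposition $U\Sigma V^T$. Let $u_i,v_j\in\mathbb R^r$ be the rows of $U,V$. The \emph{leverage scores} are the numbers $|u_i|^2$ and $|v_j|^2$, and the \emph{coherence} $\mu_0$ is defined by setting the largest of them equal to $\mu_0r/n$. Each position $(i,j)$ belongs to $\Omega$ independently with probability $p_{ij}$. For a set $F$ of positions, put $p(F)=\sum_{(i,j)\in F}p_{ij}$.

Given positive diagonal matrices $R=\mathrm{diag}(R_i)$ and $C=\mathrm{diag}(C_j)$, consider
\begin{equation}\label{program}
\min_{X\in\mathbb R^{n\times n}}\|RXC\|_*\quad\text{subject to }X_{ij}=M_{ij}\text{ for }(i,j)\in\Omega.
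\end{equation}
We say that the weights \emph{recover} $M$ if $M$ is the unique optimum. Their \emph{distortion} is the larger of the two condition numbers $\max_iR_i/\min_iR_i$ and $\max_jC_j/\min_jC_j$. For comparison, here is the guarantee for fixed weights on which \cite{Jo} rests. We will not use it in any proof.

\begin{theorem}[\cite{CBSW}]\label{old}
Fix $R,C$, and let $\mathcal S_r,\mathcal S_c$ index their $\lfloor n/(\mu_0r)\rfloor$ smallest entries. There is a universal $c_0$ such that $R,C$ recover $M$ with probability at least $1-5(2n)^{-10}$, provided that for all $i,j$ we have $p_{ij}\ge n^{-10}$ and
\begin{equation}\label{oldcond}
p_{ij}\ge c_0\Big(\frac{R_i^2}{\sum_{i'\in\mathcal S_r}R_{i'}^2}+\frac{C_j^2}{\sum_{j'\in\mathcal S_c}C_{j'}^2}\Big)\log^2(2n).
\end{equation}
\end{theorem}

We work instead in a \emph{one-stage model}: $\Omega$ is drawn first, and the weights are then chosen with full knowledge of $\Omega$ and $M$. In this model \eqref{oldcond} is not sufficient, as an example in Section 4.3 shows. We handle the dependence by describing matrices with short words.

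\begin{definition}
Fix $\eta\in(0,1/20]$. The letter $c$ denotes constants that depend only on $\eta$ and may change from line to line. The constants in $O(\eta)$ are absolute.

A \emph{code} is a deterministic map defined on the finite words over an alphabet of at most $n^c$ letters. A \emph{matrix code} takes values in $\mathbb R^{n\times n}$ and sends the empty word to $0$. A \emph{set code} takes values in the subsets of $[n]\times[n]$ and sends the empty word to $\emptyset$. For a matrix code, $L(G,t)$ is the least length of a word whose matrix is within $t$ of $G$ in every entry.

\emph{Masses} are positive integers $\alpha_1,\dots,\alpha_n,\beta_1,\dots,\beta_n$ whose total $\tau$ is at most $4n/\eta$.
\end{definition}

The first lemma compresses two kinds of matrices at all scales at once.

\begin{lemma}\label{compress}
For each of the following two families there is one matrix code such that, for all masses and all corresponding members $G$ of the family,
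\begin{equation}\label{length}
\int_{\eta/n}^\infty L(G,t)\,t\,dt\le c\,\tau.
\end{equation}
\begin{enumerate}
\item[(a)] $G_{ij}=\ip{\xi_i}{\phi_{ij}}$, where the $\phi_{ij}$ are fixed vectors of norm at most $1$, and the $\xi_i$ are any vectors with $|\xi_i|^2\le\alpha_i/\eta^2$.
\item[(b)] $G_{ij}=\ip{w_i}{z_j}/\sqrt{\alpha_i\vee\beta_j}$, where $w_i,z_j$ are any vectors with $|w_i|^2\le\alpha_i$ and $|z_j|^2\le\beta_j$.
\end{enumerate}
\end{lemma}

The second lemma says that a set with a short description cannot have much weight in the columns where it misses $\Omega$.

\begin{lemma}\label{avoid}
Fix a set code. With probability at least $1-n^{-12}$, the following holds for every word. If the word has length $m$ and describes $F$, and $J$ is the set of columns that contain a point of $F\cap\Omega$, then
\begin{equation}\label{avoideq}
p\big(\{(i,j)\in F:j\notin J\}\big)\le\frac{|J|}{1-\eta}+c\,m\log n.
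\end{equation}
\end{lemma}

From these lemmas we obtain a guarantee that is uniform in the weights.

\begin{theorem}\label{uniform}
For every $\varepsilon\in(0,1]$ there is a constant $c_\varepsilon$ with the following property. Let $\kappa\ge1$, and let $a_i\ge|u_i|^2$ and $b_j\ge|v_j|^2$ be positive numbers. Suppose that for all $i,j$,
\begin{equation}\label{cond}
p_{ij}\ge1\wedge D(a_i\vee b_j),\qquad\text{where}\quad D\ge(1+\varepsilon)\kappa^4+c_\varepsilon\kappa^2\log n.
\end{equation}
Then with probability at least $1-n^{-10}$, all weights of distortion at most $\kappa$ recover $M$.
\end{theorem}

\noindent\emph{Note:} Any deterministic weights $R^0,C^0$ can serve as the center. Applied to $R^0MC^0$ and its leverage scores, the theorem covers all $R,C$ for which $R(R^0)^{-1},C(C^0)^{-1}$ have distortion at most $\kappa$. The special case $\kappa=1$ gives the additive leverage rule of \cite{CBSW} with a single logarithm.

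\medskip
Define the \emph{tolerance} $\kappa^*(M,\Omega)$ as the supremum of those $\kappa\ge1$ for which all weights of distortion at most $\kappa$ recover $M$, and as $0$ if there is no such $\kappa$. Under uniform sampling it depends on $M$, to first order, only through the largest leverage score.

\begin{theorem}\label{sharp}
For every $\varepsilon\in(0,1/4]$ there is a constant $c'_\varepsilon$ with the following property. If $p_{ij}=p$ for all $i,j$ and $c'_\varepsilon\mu_0r\log^2n/n\le p\le\varepsilon$, then with probability at least $1-2n^{-10}$,
\[
(1-\varepsilon)\Big(\frac{np}{\mu_0r}\Big)^{1/4}\le\kappa^*(M,\Omega)\le(1+\varepsilon)\Big(\frac{np}{\mu_0r}\Big)^{1/4}.
\]
\end{theorem}

\noindent\emph{Note:} Weights of distortion $\kappa$ increase leverage scores by at most a factor $\kappa^2$; see \eqref{lev} below. By Theorem \ref{uniform} for $RMC$, any \emph{fixed} weights therefore succeed with high probability if their distortion is at most a small constant times $(np/(\mu_0r\log n))^{1/2}$. The drop from square root to fourth root is the price of looking at the sample.

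\medskip
Finally we return to the empirical weights of \cite{Jo}.

\begin{theorem}\label{empirical}
Let $p_{ij}=p_i^rp_j^c$ with positive factors, and let $\mathcal S_r^*,\mathcal S_c^*$ index the $\lfloor n/(\mu_0r)\rfloor$ smallest entries of $p^r,p^c$. There is a universal $c_*$ such that the following holds. Suppose that for all $i,j$,
\begin{equation}\label{prodcond}
p_j^c\sum_{i'\in\mathcal S_r^*}p^r_{i'}\ge c_*\log n,\qquad p_i^r\sum_{j'\in\mathcal S_c^*}p^c_{j'}\ge c_*\log n.
\end{equation}
Let $R_i^2$ and $C_j^2$ be the numbers of points of $\Omega$ in row $i$ and in column $j$. Then with probability at least $1-2n^{-10}$ these weights are positive and recover $M$.
\end{theorem}

Up to scalar factors, which do not affect \eqref{program}, these are the weights of \cite[Theorem 2.5]{Jo} computed from $\Omega$ itself. That theorem assumes \eqref{prodcond} with $\log^2(2n)$ in place of $\log n$, in addition to the independent first stage.

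\section{Compression and Sampling Estimates}

To construct a code, we describe a procedure that writes words, and we check that a word determines the object it describes. Words that the procedure never writes are sent to $0$ or $\emptyset$.

\subsection{Proof of Lemma \ref{compress}}

\begin{proof}
In both families $|G_{ij}|\le\sqrt\tau/\eta\le2\sqrt n\,\eta^{-3/2}$. Put $t_k=2^k\eta/n$, and let $k_0$ be the first index at which $t_k$ exceeds the last bound. We maintain an approximation $\hat G$, initially $0$, and pass through the levels $k=k_0,\dots,0$. At level $k$, as long as some position $(i,j)$ and sign $\sigma$ satisfy
\begin{equation}\label{mistake}
\sigma(G_{ij}-\hat G_{ij})>t_k,
\end{equation}
we write the letter $(i,j,\sigma,k,\alpha_i,\beta_j)$ and correct $\hat G$. There are at most $n^c$ possible letters. We will give correction rules with two properties. First, the word written so far determines $\hat G$. Second, the numbers $m_k$ of corrections at level $k$ satisfy
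\begin{equation}\label{budget}
\sum_km_kt_k^2\le c\,\tau.
\end{equation}
These properties suffice. After level $k$ the entrywise error is at most $t_k$, so for $t\ge t_0$ we have $L(G,t)\le\sum_{k:2t_k>t}m_k$. The integral in \eqref{length} is then at most $2\sum_km_kt_k^2$.

\emph{Family (a).} We use the perceptron rule. Keep vectors $\hat\xi_i$, initially $0$, and set $\hat G_{ij}=\ip{\hat\xi_i}{\phi_{ij}}$. A correction adds $\sigma t_k\phi_{ij}$ to $\hat\xi_i$, so the word determines $\hat G$. By \eqref{mistake}, each correction lowers $\sum_i|\xi_i-\hat\xi_i|^2$ by at least $2t_k^2-t_k^2$. This sum starts at no more than $\tau/\eta^2$, which gives \eqref{budget}.

\emph{Family (b).} List the masses as $(\lambda_1,\dots,\lambda_{2n})=(\alpha,\beta)$, and let $I_s=\{l:\lambda_l\ge s\}$ for integers $s\ge1$. On the convex set of positive definite $2n\times2n$ matrices $K$ with unit diagonal, define
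\[
\Phi(K)=-\sum_{s\ge1}\log\det K[I_s],\qquad\Gamma_{ij}(K)=2\sqrt{\alpha_i\wedge\beta_j}\,K_{i,n+j}.
\]
Here $K[I_s]$ is a principal submatrix, and an empty determinant equals $1$. Each term of $\Phi$ is convex, and it is nonnegative by Hadamard's inequality. Since $I_1=[2n]$, the function $\Phi$ is strictly convex and has compact sublevel sets. Its minimum is $\Phi(I)=0$.

For a symmetric matrix $\Delta$, the second derivative of $-\log\det$ at $K$ in the direction $\Delta$ is $\|K^{-1/2}\Delta K^{-1/2}\|_F^2$. This is at least $\Delta_{ll'}^2$ for all $l,l'$, because $K^{1/2}e_l$ and $K^{1/2}e_{l'}$ are unit vectors. Exactly $\alpha_i\wedge\beta_j$ of the sets $I_s$ contain both $i$ and $n+j$. Applying the observation to each of them gives
\begin{equation}\label{hessian}
\nabla^2\Phi(K)[\Delta,\Delta]\ge(\alpha_i\wedge\beta_j)\Delta_{i,n+j}^2=\tfrac14\Gamma_{ij}(\Delta)^2.
\end{equation}

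Take half the Gram matrix of the vectors $w_i/\sqrt{\alpha_i}$ and $z_j/\sqrt{\beta_j}$, and raise its diagonal entries to $1$. The resulting matrix $K^*$ satisfies $\Gamma(K^*)=G$ and $K^*\succeq I/2$. Hence $\Phi(K^*)\le\tau\log2$.

We maintain a list of linear constraints, initially empty. Let $\hat K$ be the minimizer of $\Phi$ subject to them, and set $\hat G=\Gamma(\hat K)$. A correction adds the constraint $\sigma(\Gamma_{ij}(K)-\hat G_{ij})\ge t_k$, with $\hat G_{ij}$ frozen at its current value. By \eqref{mistake}, $K^*$ satisfies all the constraints, so $\Phi(\hat K)\le\tau\log2$ throughout. The new minimizer satisfies the old constraints, so the derivative of $\Phi$ at the old minimizer toward the new one is nonnegative. Taylor's formula and \eqref{hessian} show that the correction raises $\Phi(\hat K)$ by at least $t_k^2/8$. This proves \eqref{budget}.

It remains to check that the word determines $\hat G$, although it does not list all the masses. Let $A\subseteq[2n]$ consist of the indices $i$ and $n+j$ named in its letters. Replacing $\hat K$ by $\hat K[A]\oplus I$ preserves the constraints. It does not increase $\Phi$, since the inequalities of Fischer and Hadamard give $\det\hat K[I_s]\le\det\hat K[I_s\cap A]$. By uniqueness, $\hat K=\hat K[A]\oplus I$. The block $\hat K[A]$ minimizes $-\sum_s\log\det K[I_s\cap A]$ under the constraints, and this function involves only recorded masses. Induction on the length of the word now shows that the word determines the constraints, $\hat K$ and $\hat G$.
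\end{proof}

\subsection{Proof of Lemma \ref{avoid}}

\begin{proof}
Fix $F$. Let $\nu_j$ be the sum of the $p_{ij}$ over the points of $F$ in column $j$, and let $\pi_j=\Pr[j\notin J]\le e^{-\nu_j}$. Define $\Theta_j=e^{\eta\nu_j}$ if $j\notin J$, and $\Theta_j=1-\eta$ otherwise. Convexity gives $e^{\eta\nu}\le1-\eta+\eta e^\nu$, so
\[
\mathbb E\,\Theta_j\le1-\eta+\eta\pi_je^{\nu_j}\le1.
\]
The columns are independent, and hence $\mathbb E\prod_j\Theta_j\le1$.

Suppose the alphabet has $h\le n^c$ letters. By Markov's inequality, a given word of length $m\ge1$ has $\prod_j\Theta_j>(hn^{13})^m$ with probability at most $(hn^{13})^{-m}$. The sum of these probabilities over all words is at most $\sum_{m\ge1}n^{-13m}\le n^{-12}$. Outside this event, every nonempty word satisfies
\[
\eta\sum_{j\notin J}\nu_j\le|J|\log\frac1{1-\eta}+m\log(hn^{13}).
\]
Since $\log\frac1{1-\eta}\le\frac\eta{1-\eta}$, this gives \eqref{avoideq}. The empty word is trivial.
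\end{proof}

\section{Matrix Completion Guarantees}

Section 4.1 turns the two lemmas into estimates for matrices that vanish on $\Omega$. Sections 4.2 to 4.4 prove the three theorems.

\subsection{Estimates on the Null Space}

Call $H$ \emph{admissible} if it vanishes on $\Omega$ and comes with weights $R_i,C_j\in(0,1]$, masses $\alpha,\beta$, and vectors $w_i,z_j,x_i,y_j$ such that
\begin{gather}
H_{ij}=\ip{w_i}{z_j}+C_j\ip{x_i}{v_j}+R_i\ip{u_i}{y_j},\label{form}\\
|w_i|^2\vee\eta\sqrt{a_i}\,|x_i|\le\alpha_i,\qquad|z_j|^2\vee\eta\sqrt{b_j}\,|y_j|\le\beta_j.\label{sizes}
\end{gather}
For such data put
\[
\mathcal A=\Big\{(i,j):\frac{\alpha_i}{a_i}\ge\frac{\beta_j}{b_j}\Big\},\qquad\omega_{ij}=\frac{\alpha_i(a_i\vee b_j)}{a_i},\qquad h_{ij}=\frac{H_{ij}}{\sqrt{\omega_{ij}}}.
\]

\begin{lemma}\label{null}
With probability at least $1-2n^{-12}$, all admissible $H$ and all numbers $\gamma_1,\dots,\gamma_n\ge0$ satisfy
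\begin{align}
\sum_{(i,j)\in\mathcal A:\ h_{ij}^2\le\gamma_j}p_{ij}h_{ij}^2&\le c\Big(\tau+\sum_j\gamma_j\Big)\log n,\label{small}\\
\sum_{(i,j)\in\mathcal A}p_{ij}h_{ij}^2&\le(1+O(\eta))\sum_j\frac{\beta_j}{C_j^2}+c\,\tau\log n.\label{total}
\end{align}
\end{lemma}

\begin{proof}
Let $\omega'_{ij}=\beta_j(a_i\vee b_j)/b_j$, and define
\[
G^0_{ij}=\frac{\ip{w_i}{z_j}}{\sqrt{\alpha_i\vee\beta_j}},\qquad G^1_{ij}=\frac{\ip{x_i}{v_j}}{\sqrt{\omega_{ij}}},\qquad G^2_{ij}=\frac{\ip{u_i}{y_j}}{\sqrt{\omega'_{ij}}}.
\]
The matrix $G^0$ is in family (b) of Lemma \ref{compress}. The matrix $G^1$ is in family (a), with $\xi_i=x_i\sqrt{a_i/\alpha_i}$ and the deterministic vectors $\phi_{ij}=v_j/\sqrt{a_i\vee b_j}$. The same holds for $G^2$ with rows and columns exchanged. Thus all three satisfy \eqref{length}. Also $|G^1_{ij}|\le\sqrt{\alpha_i}/\eta$ and $|G^2_{ij}|\le\sqrt{\beta_j}/\eta$.

On $\mathcal A$ we have $\omega_{ij}\ge\omega'_{ij}$ and $\omega_{ij}\ge\alpha_i\vee\beta_j$. So $h_{ij}$ is a combination of $G^0_{ij},G^1_{ij},G^2_{ij}$ with coefficients in $[0,1]$ that are determined by $i,j,\alpha_i,\beta_j,R_i,C_j$. Moreover, on $\mathcal A$ the bounds \eqref{sizes} give
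\begin{equation}\label{onA}
|\ip{u_i}{y_j}|\le\eta^{-1}\sqrt{\alpha_i\beta_j},\qquad|h_{ij}-C_jG^1_{ij}|\le2\eta^{-1}\sqrt{\alpha_i\wedge\beta_j},\qquad|h_{ij}|\le3\eta^{-1}\sqrt{\alpha_i}.
\end{equation}

We build two set codes and work on the event that Lemma \ref{avoid} holds for both. Below, $t$ ranges over $[1/n,\,3\sqrt\tau/\eta]$, and $t'$ is a multiple of $\eta/n$ in $[t,(1+\eta)t]$. One letter suffices to record $t'$. Observe that $\int2t\,dt\le c\,\tau$ over this range.

\emph{Proof of \eqref{small}.} Write a word with the following parts, using disjoint alphabets for them:
\begin{itemize}
\item the number $t'$, and shortest words that describe $G^0,G^1,G^2$ to within $t/8$;
\item one letter for each row with $3\eta^{-1}\sqrt{\alpha_i}>t$ and each column with $\gamma_j>t^2$. The letter gives the index, the mass, and the weight rounded down to a multiple of $\eta^2/(32n^2)$.
\end{itemize}
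The length $m(t)$ of this word satisfies $\int m(t)\,2t\,dt\le c(\tau+\sum_j\gamma_j)$, by \eqref{length}.

If row $i$ and column $j$ are both listed, the word determines whether $(i,j)\in\mathcal A$. If so, it also determines an approximation $\hat h_{ij}$ of $h_{ij}$. The three matrices contribute an error of at most $3t/8$. Rounding contributes at most $2\eta^{-1}\sqrt\tau\cdot\eta^2/(32n^2)\le t/8$. Thus $|\hat h_{ij}-h_{ij}|\le t/2$.

Let the word describe the set $F_t$ of these positions that have $|\hat h_{ij}|>t'/2$. Since $h$ vanishes on $\Omega$, the set $F_t$ misses $\Omega$. Lemma \ref{avoid} gives $p(F_t)\le c\,m(t)\log n$. By \eqref{onA}, $F_t$ contains every $(i,j)\in\mathcal A$ with $4t^2<h_{ij}^2\le\gamma_j$. We integrate against $2t\,dt$, noting that the values $t<1/n$ contribute at most $n^2\cdot n^{-2}=1$. This proves \eqref{small}.

\emph{Proof of \eqref{total}.} Let $\rho_j=\max\{|G^1_{ij}|:(i,j)\in\Omega\}$, with $\rho_j=0$ for an unobserved column. Write $t'$ and a shortest word describing a matrix $\hat G$ within $\eta t$ of $G^1$. Let this describe the set $F'_t=\{(i,j):|\hat G_{ij}|>(1+\eta)t'\}$. Then
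\[
\{|G^1_{ij}|>(1+4\eta)t\}\subseteq F'_t\subseteq\{|G^1_{ij}|>t\}.
\]
Every column that meets $F'_t\cap\Omega$ has $\rho_j>t$. Lemma \ref{avoid} therefore gives
\[
p\Big(\Big\{(i,j):\rho_j\le t<\frac{|G^1_{ij}|}{1+4\eta}\Big\}\Big)\le\frac{\#\{j:\rho_j>t\}}{1-\eta}+c\big(1+L(G^1,\eta t)\big)\log n.
\]
Integrating as before, we obtain
\begin{equation}\label{columns}
\sum_{i,j}p_{ij}\Big(\frac{(G^1_{ij})^2}{(1+4\eta)^2}-\rho_j^2\Big)_+\le\frac1{1-\eta}\sum_j\rho_j^2+c\,\tau\log n.
\end{equation}

Next we bound $\rho_j$. For $(i,j)\in\Omega$, put $\zeta=|\ip{x_i}{v_j}|/\sqrt{\alpha_i\beta_j}$ and $\zeta'=|\ip{u_i}{y_j}|/\sqrt{\alpha_i\beta_j}$. By \eqref{sizes} we have $\zeta\zeta'\le\eta^{-2}$, and $H_{ij}=0$ gives $C_j\zeta\le1+\zeta'$. If $C_j\zeta>1$, then $\zeta'\le\eta^{-2}C_j$. In either case $\zeta\le C_j^{-1}+\eta^{-2}$. Since $\omega_{ij}\ge\alpha_i$, it follows that
\begin{equation}\label{rho}
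\rho_j\le(C_j^{-1}+\eta^{-2})\sqrt{\beta_j},\qquad\text{and so}\qquad\rho_j^2\le(1+\eta)\frac{\beta_j}{C_j^2}+c\beta_j.
\end{equation}

By \eqref{small}, the positions of $\mathcal A$ with $|h_{ij}|\le4\eta^{-3}\sqrt{\beta_j}$ contribute at most $c\,\tau\log n$ to \eqref{total}. At any other position of $\mathcal A$, \eqref{onA} gives $|h_{ij}-C_jG^1_{ij}|\le\eta^2|h_{ij}|/2$. Hence $|h_{ij}|\le(1+\eta)|G^1_{ij}|$, and by \eqref{rho},
\[
C_j\rho_j\le2\eta^{-2}\sqrt{\beta_j}\le\eta|h_{ij}|/2\le\eta\,C_j|G^1_{ij}|.
\]
At such a position, $p_{ij}h_{ij}^2$ is therefore at most $1+O(\eta)$ times the corresponding term on the left of \eqref{columns}. Now \eqref{columns} and \eqref{rho} give \eqref{total}.
\end{proof}

\subsection{Proof of Theorem \ref{uniform}}

\begin{proof}
We choose $\eta$ small in terms of $\varepsilon$, and then $c_\varepsilon$ large in terms of $\eta$. We work on the event that Lemma \ref{null} holds, both as stated and with rows and columns exchanged, and that $\Omega$ contains every position with $p_{ij}=1$. Its probability is at least $1-4n^{-12}\ge1-n^{-10}$. The rest of the argument is deterministic.

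Take any weights of distortion at most $\kappa$, scaled so that $R_i,C_j\in[1/\kappa,1]$. Let $P,Q$ be the orthogonal projections onto the ranges of $RU$ and $CV$. A unit vector in the range of $RU$ has the form $RUy$ with $|y|\le\kappa$, and likewise for $CV$. Therefore
\begin{equation}\label{lev}
|Pe_i|\le\kappa R_i|u_i|\le\kappa R_i\sqrt{a_i},\qquad|Qe_j|\le\kappa C_j|v_j|\le\kappa C_j\sqrt{b_j}.
\end{equation}
Let $E$ be the polar factor of $RMC$, so that $EE^T=P$ and $E^TE=Q$. For a feasible $X\ne M$, put $H=R(X-M)C$ and $H^\perp=(I-P)H(I-Q)$. The subgradient inequality for the nuclear norm \cite{CR} reads
\[
\|RXC\|_*\ge\|RMC\|_*+\ip EH+\|H^\perp\|_*.
\]
It thus suffices to prove that every nonzero $H$ vanishing on $\Omega$ satisfies
\begin{equation}\label{goal}
|\ip EH|<\|H^\perp\|_*.
\end{equation}

\emph{Step 1: choice of masses.} We use the norms
\[
\|A\|_{\row}=\kappa\sum_i\sqrt{a_i}\,|A_{i\cdot}|,\qquad\|A\|_{\col}=\kappa\sum_j\sqrt{b_j}\,|A_{\cdot j}|,
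\]
which are dual to weighted row and column norms of the kind used in \cite{CBSW}. Expanding into rank one terms and using \eqref{lev}, we get
\begin{equation}\label{absorb}
\|PA\|_*\le\|A\|_{\row},\qquad\|AQ\|_*\le\|A\|_{\col}.
\end{equation}
Define
\begin{equation}\label{N}
N=\min\big\{2\|W\|_*+\eta\|S\|_{\row}+\eta\|T\|_{\col}:\ H=W+S+T,\ S=SQ,\ T=PT\big\}.
\end{equation}
The minimum is attained and is positive. As \eqref{goal} is homogeneous, we may scale $H$ so that $N=2n/\eta$.

Fix an optimal decomposition. By the singular value decomposition, $W_{ij}=\ip{w_i}{z_j}$ with $\sum_i|w_i|^2=\sum_j|z_j|^2=\|W\|_*$. Row $i$ of $S$ equals $CVx_i$ for some $x_i$ with $|x_i|\le\kappa|S_{i\cdot}|$. Column $j$ of $T$ equals $RUy_j$ for some $y_j$ with $|y_j|\le\kappa|T_{\cdot j}|$. Set
\[
\alpha_i=1+\big\lfloor|w_i|^2+\eta\kappa\sqrt{a_i}\,|S_{i\cdot}|\big\rfloor,\qquad\beta_j=1+\big\lfloor|z_j|^2+\eta\kappa\sqrt{b_j}\,|T_{\cdot j}|\big\rfloor.
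\]
Then $N\le\tau\le(1+\eta)N\le4n/\eta$, and \eqref{form} and \eqref{sizes} hold. So $H$ is admissible.

\emph{Step 2: splitting $H$.} Let $H'$ be the restriction of $H$ to $\mathcal A$, and let $H''=H-H'$. Define
\[
q_{\row}(A)=\kappa^2\sum_i\frac{a_i}{\alpha_i}|A_{i\cdot}|^2,\qquad q_{\col}(A)=\kappa^2\sum_j\frac{b_j}{\beta_j}|A_{\cdot j}|^2,\qquad\tau_\pm=\sum_i\alpha_iR_i^{\pm2}+\sum_j\beta_jC_j^{\pm2}.
\]
Wherever $H_{ij}\ne0$ we have $p_{ij}<1$, so \eqref{cond} gives $p_{ij}/\omega_{ij}\ge Da_i/\alpha_i$. Therefore \eqref{total} and its transposed version yield
\begin{equation}\label{q}
q:=q_{\row}(H')+q_{\col}(H'')\le\frac{\kappa^2}D\Big((1+O(\eta))\tau_-+c\,\tau\log n\Big).
\end{equation}
Since $\tau_-\le\kappa^2\tau$, our choice of constants gives $q\le\tau$. By Cauchy--Schwarz,
\begin{equation}\label{crude}
\|H'\|_{\row}+\|H''\|_{\col}\le\sqrt{\tau q}\le\tau.
\end{equation}

\emph{Step 3: the two parts are nearly tangent.} We claim that
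\begin{equation}\label{tangent}
\|H'(I-Q)\|_{\row}\le2\eta\tau,\qquad\|(I-P)H''\|_{\col}\le2\eta\tau.
\end{equation}
Put $Z=H'(I-Q)$. From $H'=W+S+T-H''$ and $S=SQ$ we get
\[
Z=\tilde W+T-H'',\qquad\text{where }\tilde W=W(I-Q)-(T-H'')Q.
\]
By \eqref{absorb} and \eqref{crude}, $\|\tilde W\|_*\le\|W\|_*+\|T\|_{\col}+\|H''\|_{\col}\le2\tau/\eta$. Factoring $\tilde W$ as we factored $W$, we find $\tilde\alpha_i,\tilde\beta_j\ge0$ with $\tilde W_{ij}^2\le\tilde\alpha_i\tilde\beta_j$ and $\sum_i\tilde\alpha_i=\sum_j\tilde\beta_j\le2\tau/\eta$.

Let $\gamma_j=\eta^{-6}(\beta_j+\tilde\beta_j)$, and let $B$ be the restriction of $H'$ to the positions with $h_{ij}^2\le\gamma_j$. By \eqref{small}, for $c_\varepsilon$ large enough,
\[
q_{\row}(B)\le c\,\kappa^2\tau\log n/D\le\eta^2\tau/4.
\]
At the other positions of $\mathcal A$ we have $|H_{ij}|>\sqrt{\alpha_i\gamma_j}$ and $H''_{ij}=0$. The first bound in \eqref{onA} then gives
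\[
|Z_{ij}|\le\sqrt{\tilde\alpha_i\tilde\beta_j}+\eta^{-1}\sqrt{\alpha_i\beta_j}\le\delta_i|H_{ij}|,\qquad\text{where }\delta_i=\eta^3\sqrt{\tilde\alpha_i/\alpha_i}+\eta^2.
\]
By Cauchy--Schwarz, $\sum_i\delta_i\alpha_i\le(\eta^3\sqrt{2/\eta}+\eta^2)\tau\le2\eta^2\tau$.

Each row of $Z$ is an orthogonal projection of the corresponding row of $H'$. Hence
\[
|Z_{i\cdot}|^2=\ip{H'_{i\cdot}}{Z_{i\cdot}}\le\delta_i|H'_{i\cdot}|^2+|B_{i\cdot}|\,|Z_{i\cdot}|,
\]
and so $|Z_{i\cdot}|\le\sqrt{\delta_i}\,|H'_{i\cdot}|+|B_{i\cdot}|$. Summing over the rows with Cauchy--Schwarz,
\[
\|Z\|_{\row}\le\sqrt{2\eta^2\tau\,q_{\row}(H')}+\sqrt{\tau\,q_{\row}(B)}\le2\eta\tau.
\]
The transposed argument, applied on the complement of $\mathcal A$, gives the second half of \eqref{tangent}.

\emph{Step 4: a lower bound on $\|H^\perp\|_*$.} The decomposition
\[
H=\big[H^\perp+PH'(I-Q)+(I-P)H''Q\big]+H'Q+PH''
\]
is allowed in \eqref{N}. By \eqref{absorb} and \eqref{tangent}, the bracket has nuclear norm at most $\|H^\perp\|_*+4\eta\tau$. By \eqref{crude}, $\|H'Q\|_{\row}+\|PH''\|_{\col}\le\tau$. Thus $(1-\eta)\tau\le N\le2\|H^\perp\|_*+9\eta\tau$, that is,
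\begin{equation}\label{perp}
\|H^\perp\|_*\ge(1-10\eta)\tau/2.
\end{equation}

\emph{Step 5: an upper bound on $|\ip EH|$.} The rows and columns of $E$ have norms $|Pe_i|$ and $|Qe_j|$. By \eqref{lev} and Cauchy--Schwarz,
\[
|\ip EH|\le\kappa\sum_iR_i\sqrt{a_i}\,|H'_{i\cdot}|+\kappa\sum_jC_j\sqrt{b_j}\,|H''_{\cdot j}|\le\sqrt{\tau_+q}.
\]
For $s\in[\kappa^{-2},1]$ we have $\kappa^2s+1/s\le\kappa^2+1$. As in Kantorovich's inequality, this gives
\[
4\kappa^2\tau_+\tau_-\le(\kappa^2\tau_++\tau_-)^2\le(\kappa^2+1)^2\tau^2\le(\kappa^4+3\kappa^2)\tau^2.
\]
Combining this with \eqref{q} and $\tau_+\le\tau$, we obtain
\[
|\ip EH|^2\le\frac{\tau^2}4\cdot\frac{(1+O(\eta))\kappa^4+c\,\kappa^2\log n}{(1+\varepsilon)\kappa^4+c_\varepsilon\kappa^2\log n}.
\]
For $\eta$ small and $c_\varepsilon$ large, the last fraction is at most $(1-11\eta)^2$. Together with \eqref{perp}, this proves \eqref{goal}.
\end{proof}

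\subsection{Proof of Theorem \ref{sharp}}

\begin{proof}
Put $\ell=\mu_0r/n$ and $D=p/\ell\ge c'_\varepsilon\log^2n$. For the lower bound take $\kappa=(1-\varepsilon)D^{1/4}$. Then $(1+\varepsilon)\kappa^4\le(1-\varepsilon)D$. If $c'_\varepsilon$ is large, we also have $\kappa\ge1$ and $c_\varepsilon\kappa^2\log n\le\varepsilon D$. Theorem \ref{uniform} with $a_i=b_j=\ell$ gives $\kappa^*\ge\kappa$ with probability at least $1-n^{-10}$.

For the upper bound we derive a necessary condition for recovery, keeping the notation $P,Q,E$. If $M$ is an optimum of \eqref{program}, then some subgradient $Y$ of the nuclear norm at $RMC$ is supported on $\Omega$. It satisfies $\|Y\|\le1$ and $YQ=E$. Let $\Omega_i=\{j:(i,j)\in\Omega\}$, and let $\Pi_i$ be the projection onto these coordinates. Then for every row $i$,
\begin{equation}\label{necessary}
|Pe_i|=|E^Te_i|=|Q\Pi_iY^Te_i|\le\|\Pi_iQ\|.
\end{equation}

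After transposing if necessary, fix a row $i$ with $|u_i|^2=\ell$. Let $g=\|\sum_{j\in\Omega_i}v_jv_j^T\|$. This is the norm of a sum of independent positive semidefinite $r\times r$ matrices, each of norm at most $\ell$, with total mean $pI$. The matrix Chernoff inequality \cite{Tropp} gives
\[
\Pr[g\ge(1+\varepsilon)p]\le r\exp\big(-\varepsilon^2p/(3\ell)\big)\le n^{-10}.
\]
Assume that $g<(1+\varepsilon)p$. Let $\kappa=(1+\varepsilon)D^{1/4}$, and choose the weights
\[
R_i=\kappa,\quad R_{i'}=1\ \ (i'\ne i),\qquad C_j=1\ \ (j\in\Omega_i),\quad C_j=\kappa\ \ (j\notin\Omega_i).
\]
The range of $U$ contains a unit vector whose $i$th coordinate is $\sqrt\ell$. Every unit vector in the range of $V$ has squared norm at most $g$ on $\Omega_i$. Multiplying these vectors by $R$ and $C$ shows that
\[
|Pe_i|^2\ge\frac{\kappa^2\ell}{\kappa^2\ell+1-\ell},\qquad\|\Pi_iQ\|^2\le\frac g{g+\kappa^2(1-g)}.
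\]
Thus \eqref{necessary} would force $\kappa^4\ell(1-g)\le g$, and hence
\[
(1+\varepsilon)^4p=\kappa^4\ell\le\frac{(1+\varepsilon)p}{1-\varepsilon(1+\varepsilon)}.
\]
This is false, since $(1+3\varepsilon)(1-\frac54\varepsilon)>1$ for $0<\varepsilon\le1/4$. So these weights do not recover $M$, and $\kappa^*\le\kappa$.
\end{proof}

\noindent\emph{Note:} Condition \eqref{necessary} also shows that Theorem \ref{old} fails in the one-stage model. Let $M$ be the all-ones matrix, let $p=n^{-1/2}$ and $R=I$, and put $C_j=1/n$ on $\Omega_1$ and $C_j=1$ elsewhere. With high probability $|\Omega_1|\le n/2$. The right side of \eqref{oldcond} is then at most $3c_0\log^2(2n)/n$, so \eqref{oldcond} holds for large $n$. However, $\|\Pi_1Q\|^2\le n^{-2}<1/n=|Pe_1|^2$, so $M$ is not an optimum.

\subsection{Proof of Theorem \ref{empirical}}

\begin{proof}
Take $R^0_i=\sqrt{p_i^r}$ and $C^0_j=\sqrt{p_j^c}$. We bound the leverage scores of $R^0MC^0$ as in \cite{CBSW}. Let $\ell=\mu_0r/n$. For a unit vector $y\in\mathbb R^r$, the numbers $\ip{u_i}y^2$ sum to $1$ and are at most $\ell$. Since $\ell|\mathcal S_r^*|\le1$, it follows that $|R^0Uy|^2\ge\ell\sum_{i'\in\mathcal S_r^*}p_{i'}^r$. The $i$th coordinate of $R^0Uy$ has square at most $\ell p_i^r$. The columns are treated in the same way, so the leverage scores of $R^0MC^0$ are at most
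\[
a_i=\frac{p_i^r}{\sum_{i'\in\mathcal S_r^*}p_{i'}^r},\qquad b_j=\frac{p_j^c}{\sum_{j'\in\mathcal S_c^*}p_{j'}^c}.
\]
By \eqref{prodcond}, $p_{ij}\ge c_*(a_i\vee b_j)\log n$. For $c_*$ large, Theorem \ref{uniform} applies to $R^0MC^0$ with $\kappa=2$ and $\varepsilon=1$.

The count $R_i^2$ is a sum of independent Bernoulli variables with mean $p_i^r\sum_jp_j^c\ge c_*\log n$, and similarly for $C_j^2$. By Chernoff's inequality, with probability at least $1-n^{-10}$ all $2n$ counts are within a factor $2$ of their means. In that case $R(R^0)^{-1},C(C^0)^{-1}$ have distortion at most $2$. On the intersection of the two events these relative weights recover $R^0MC^0$, which means that $R,C$ recover $M$. A union bound completes the proof; the two events need not be independent.
\end{proof}

\section{Conclusion}

One random sample supports exact recovery for all weights within a distortion $\kappa$ of a deterministic center. Any method that learns weights within this range may therefore reuse the sample. Under uniform sampling with $p=o(1)$, the largest such $\kappa$ is asymptotic to $D^{1/4}$, where $D=np/(\mu_0r)$, for every matrix, as soon as $D\gg\log^2n$. To first order, the worst weights make one row heavy and the columns observed in that row light.

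The tolerance remains undetermined when $D$ is between a large multiple of $\log n$ and order $\log^2n$. There our arguments give a lower bound of order $(D/\log n)^{1/2}$ and an upper bound of order $D^{1/4}$. We do not know whether the term $\kappa^2\log n$ in \eqref{cond} can be replaced by $\log n$.

\end{document}
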